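# EXACT CONDITIONS ON THE MEANS IN THE HYBRID METHOD FOR NONCOMMUTATIVE NONEXPANSIVE SEMIGROUPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Saeidi's hybrid iteration for a common solution, assumed to exist, of finitely many equilibrium problems, finitely many inverse-strongly monotone variational inequalities and the fixed point problem of a nonexpansive semigroup in a Hilbert space. Saeidi proved strong convergence when the semigroup is averaged by a left regular sequence of means. We call a sequence of means admissible if strong convergence holds for every reindexing tending to infinity and all relaxation parameters in $[0,1]$ not tending to zero. For an arbitrary semigroup, we prove that admissibility is equivalent to a demiclosedness property, which can hold without amenability. For probability measures $\mu_n$ on a discrete nilpotent group, or on a finitely generated subsemigroup of a two-step nilpotent group, admissibility for all nonexpansive representations is equivalent to $\limsup_n\operatorname{Re}\mu_n(\chi)<1$ for every nontrivial character $\chi$ of the generated group. We also give a criterion for arbitrary discrete groups and a weak convergence theorem.

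*2020 Mathematics Subject Classification*: 47H09, 47H20, 47J25, 43A07, 20F18.

*Key words and phrases*: Character, Equilibrium problem, Hybrid method, Mean, Nilpotent group, Nonexpansive semigroup, Variational inequality.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. By a *representation* of a semigroup $S$ we mean a family $\mathcal S=\{T(s):s\in S\}$ of nonexpansive self-mappings of $C$ such that $T(st)=T(s)T(t)$ and the common fixed point set $Fix(\mathcal S)$ is nonempty. Its average with respect to a mean $\mu$ is denoted by $T(\mu)$.

For $F:C\times C\to\mathbb R$ and $A:C\to H$, write
$$EP(F)=\{u\in C:F(u,y)\ge0,\ \forall y\in C\},$$
$$VI(C,A)=\{u\in C:\langle Au,y-u\rangle\ge0,\ \forall y\in C\}.$$
For $\alpha>0$, the mapping $A$ is *$\alpha$-inverse-strongly monotone* if $\langle Au-Ay,u-y\rangle\ge\alpha\|Au-Ay\|^2$ on $C$. We work under the following hypothesis; conditions (A1)–(A4) and the resolvents $J_r^F$ are recalled in Section 2.

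**(H)** The bifunctions $F_1,\dots,F_M$ satisfy (A1)–(A4), the mappings $A_1,\dots,A_N$ are $\alpha$-inverse-strongly monotone, $M,N\ge1$, and
$$\mathcal F:=Fix(\mathcal S)\cap\bigcap_jEP(F_j)\cap\bigcap_kVI(C,A_k)\ne\varnothing.$$
Moreover, $\lambda_{k,n}\in[c,d]\subset(0,2\alpha)$, $r_{j,n}>0$ and $\liminf_nr_{j,n}>0$.

Put
$$W_n=P_C(I-\lambda_{N,n}A_N)\cdots P_C(I-\lambda_{1,n}A_1)J^{F_M}_{r_{M,n}}\cdots J^{F_1}_{r_{1,n}}.$$
Given means $\mu_n$, positive integers $m_n$ and a point $x_1=x\in H$, consider
$$\begin{cases}
y_n=(1-\alpha_n)x_n+\alpha_nT(\mu_{m_n})W_nx_n,\\
C_n=\{z\in H:\|y_n-z\|\le\|x_n-z\|\},\\
Q_n=\{z\in H:\langle x_n-z,x-x_n\rangle\ge0\},\\
x_{n+1}=P_{C_n\cap Q_n}(x).
\end{cases}\tag{1.1}$$
Saeidi [15, Theorem 3.1] proved that $x_n\to P_{\mathcal F}(x)$ when $m_n=n$, $0<a\le\alpha_n\le1$, and $\{\mu_n\}$ is left regular. Left regularity forces the existence of a left invariant mean on the underlying function space.

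The projection step comes from Haugazeau [10]; see Bauschke and Combettes [4] and Nakajo and Takahashi [13]. Later work treats parallel schemes [2], countable families [18], and operators sampled from one fixed distribution [12]. Piri and Kumam [14] consider wider classes of semigroups in Banach spaces, still with strongly asymptotically invariant means. For one-parameter semigroups and Browder's implicit scheme, Suzuki [16] used an average over a fixed interval, and Akiyama and Suzuki [1] found necessary and sufficient parameter conditions. We know of no earlier necessary and sufficient condition on the means for noncommutative semigroups.

Left regularity is unaffected by omitting terms or by repeating each term finitely often. This suggests the following definition. The sequence $\{\mu_n\}$ is *admissible for $\mathcal S$* if $\{x_n\}$ and $\{y_n\}$ converge strongly to $P_{\mathcal F}(x)$ for all data satisfying (H), all $x\in H$, and all choices of
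$$m_n\to\infty,\qquad \alpha_n\in[0,1],\qquad \limsup_n\alpha_n>0.\tag{1.2}$$

In this paper we show that, for every semigroup and every representation, admissibility is equivalent to a demiclosedness property (Theorem 3.1). The sufficiency follows the argument of [4, 13], and the new part is the necessity.

Our main result, Theorem 3.2, makes the condition explicit for probability measures on discrete nilpotent groups and on finitely generated subsemigroups of two-step nilpotent groups. There the rotations of the plane decide admissibility for all representations, although these may be nonlinear and noncommutative. Reductions to the abelianization are known for equidistribution on nilmanifolds [11] and for relative property (T) [7], and characters are related to almost invariant vectors in [3]. Those results concern group actions, whereas our mappings need be neither invertible nor isometric.

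Theorem 3.3 contains Saeidi's theorem and also applies to nonamenable semigroups. Theorem 3.4 gives an exact criterion for probability measures on any discrete group.

The necessity statements concern the whole class (1.2). They do not characterize convergence for one fixed choice of $\{m_n\}$ and $\{\alpha_n\}$. We also leave open whether Theorem 3.2 extends to all finitely generated subsemigroups of nilpotent groups of higher class.

## 2. Preliminaries

The conditions on a bifunction $F$ are the following, for all $u,y,z\in C$:

(A1) $F(u,u)=0$;

(A2) $F(u,y)+F(y,u)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)u,y)\le F(u,y)$;

(A4) $F(u,\cdot)$ is convex and lower semicontinuous.

In [15], (A3) is printed with a lower limit. We use (A3) only through the next lemma, on which [15] also relies.

**Lemma 2.1.** ([8]). *Under (A1)–(A4), for $r>0$ and $u\in H$ there is exactly one point $z=J_r^Fu\in C$ with*
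$$F(z,y)+r^{-1}\langle y-z,z-u\rangle\ge0,\quad\forall y\in C.$$
*The mapping $J_r^F$ is firmly nonexpansive, and its fixed point set is $EP(F)$.*

If $A$ is $\alpha$-inverse-strongly monotone and $0<\lambda\le2\alpha$, then $P_C(I-\lambda A)$ is nonexpansive with fixed point set $VI(C,A)$. In particular, $\mathcal F$ is closed and convex.

**Lemma 2.2.** ([5, Chapters 4 and 5]).

(i) *If $V:C\to C$ is nonexpansive, $u_n\in C$, $u_n\rightharpoonup z$ and $u_n-Vu_n\to0$, then $Vz=z$.*

(ii) *Let $D$ be nonempty, closed and convex. If $\|u_n-p\|$ is nonincreasing for each $p\in D$ and all weak subsequential limits of $\{u_n\}$ lie in $D$, then $\{u_n\}$ converges weakly to the strong limit of $\{P_Du_n\}$.*

Let $X$ be a subspace of $l^\infty(S)$ that contains $1$ and is invariant under the translations $(l_tf)(s)=f(ts)$. A *mean* is a functional $\mu\in X^*$ with $\|\mu\|=\mu(1)=1$. A sequence of means is *left regular* if $\|l_t^*\mu_n-\mu_n\|\to0$ for all $t\in S$.

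We consider only representations for which all functions $s\mapsto\langle T(s)u,y\rangle$ belong to $X$. Then
$$\langle T(\mu)u,y\rangle=\mu_s\langle T(s)u,y\rangle$$
defines a nonexpansive mapping $T(\mu):C\to C$, and $T(\mu)u\in\overline{co}\{T(s)u:s\in S\}$; see [15, 17]. By a *probability measure* on $S$ we mean a nonnegative element of $l^1(S)$ with sum one. For such means we take $X=l^\infty(S)$.

We call $\{\mu_n\}$ *demiclosed for $\mathcal S$* if
$$k_i\to\infty,\quad w_i\in C,\quad w_i\rightharpoonup z,\quad w_i-T(\mu_{k_i})w_i\to0\tag{2.1}$$
together imply $z\in Fix(\mathcal S)$.

**Lemma 2.3.** *Assume (H). Let $n_i\to\infty$ and $u_i\rightharpoonup z$, and suppose that $u_i-T(\nu_i)W_{n_i}u_i\to0$ for some means $\nu_i$. Then $u_i-W_{n_i}u_i\to0$, and $z$ lies in every $EP(F_j)$ and every $VI(C,A_k)$.*

*Proof.* Fix $p\in\mathcal F$ and put $\kappa=\frac12\min\{1,2\alpha/d-1\}$. Each factor $V$ of $W_n$ satisfies
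$$\|Vu-p\|^2\le\|u-p\|^2-\kappa\|u-Vu\|^2.\tag{2.2}$$
For a resolvent this follows from firm nonexpansiveness. For $V=P_C(I-\lambda A)$, put $g=\lambda(Au-Ap)$. Firm nonexpansiveness of $P_C$ gives
$$\begin{aligned}\|Vu-p\|^2&\le\|u-p-g\|^2-\|u-Vu-g\|^2\\&\le\|u-p\|^2-(2\alpha/\lambda-1)\|g\|^2-\|u-Vu-g\|^2,\end{aligned}$$
which implies (2.2).

In the chain
$$\|T(\nu_i)W_{n_i}u_i-p\|\le\|W_{n_i}u_i-p\|\le\|u_i-p\|$$
the outer terms differ by $o(1)$. By (2.2), the displacement caused by each factor in $W_{n_i}u_i$ tends to zero. Hence $u_i-W_{n_i}u_i\to0$, and all intermediate points converge weakly to $z$.

If $u'=J_r^Fu$, adding the defining inequalities of $u'$ and $J_1^Fu'$ and using (A2) gives
$$\|J_1^Fu'-u'\|\le\|u'-u\|/r.$$
Thus $z\in EP(F_j)$ by Lemma 2.2(i). Finally, pass to a subsequence with $\lambda_{k,n_i}\to\lambda\in[c,d]$. Since $A_k$ is bounded on bounded sets, Lemma 2.2(i) applies to $P_C(I-\lambda A_k)$ and gives $z\in VI(C,A_k)$. ∎

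**Lemma 2.4.** *Let $\{w_n\}\subset C$ be bounded with $w_n-T(\mu_n)w_n\to0$, and put $\rho_n(s)=\|T(s)w_n-w_n\|$. There is a bounded sequence $\{f_n\}\subset X$ with $\rho_n^2\le f_n$ and $\mu_n(f_n)\to0$. In particular, $\mu_n(\rho_n)\to0$ if the $\mu_n$ are probability measures.*

*Proof.* Fix $q\in Fix(\mathcal S)$ and let $f_n(s)=2\langle w_n-T(s)w_n,w_n-q\rangle$. Expanding $\|T(s)w_n-q\|^2\le\|w_n-q\|^2$ gives $\rho_n^2\le f_n$. Also $\mu_n(f_n)=2\langle w_n-T(\mu_n)w_n,w_n-q\rangle\to0$. ∎

All groups below are discrete, with identity $e$. A *character* is a homomorphism into the unit circle $\mathbb T$. For probability measures $\mu_n$ on a group $G$, consider the Weyl-type condition
$$\limsup_{n\to\infty}\operatorname{Re}\mu_n(\chi)<1\quad\text{for every character }\chi\ne1\text{ of }G.\tag{W}$$
We use Pontryagin duality and the spectral theorem as in [9].

**Lemma 2.5.** *Let $\{\mu_n\}$ and $\{\nu_n\}$ satisfy (W) on abelian groups $A$ and $A'$. If $B:A\times A'\to\mathbb T$ is a character in each variable and $B\not\equiv1$, then*
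$$\limsup_n\operatorname{Re}(\mu_n\otimes\nu_n)(B)<1.$$

*Proof.* Otherwise $\lim_{\mathcal U}(\mu_n\otimes\nu_n)(|1-B|)=0$ for some free ultrafilter $\mathcal U$ on $\mathbb N$. Let $K$ be the closure of $\{B(\cdot,b):b\in A'\}$ in the compact group $\widehat A$. Put $\ell_n(\chi)=\mu_n(|1-\chi|)$, and let $K_0$ consist of those $\chi\in K$ for which
$$\lim_{\mathcal U}\Big(\inf_V\ell_n\Big)=0\quad\text{for every neighborhood }V\text{ of }\chi\text{ in }K.$$
Since $\ell_n(\chi\psi^{-1})\le\ell_n(\chi)+\ell_n(\psi)$, the set $K_0$ is a closed subgroup.

By (W), the nonempty open set $K\setminus\{1\}$ is covered by the closed sets
$$\{\chi\in K:\operatorname{Re}\mu_n(\chi)\le1-1/m,\ \forall n\ge m\},\qquad m\in\mathbb N.$$
By Baire's theorem one of them has an interior point, and such a point is not in $K_0$. So $K_0\ne K$. By duality, some $a\in A$ is annihilated by $K_0$ but not by $K$. In particular, $B(a,\cdot)\ne1$.

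For $\varepsilon>0$, the compact set $D=\{\chi\in K:|1-\chi(a)|\ge\varepsilon\}$ misses $K_0$. A finite covering gives $\lim_{\mathcal U}(\inf_D\ell_n)>0$. By Markov's inequality,
$$\lim_{\mathcal U}\nu_n\{b:B(\cdot,b)\in D\}=0.$$
Since $\varepsilon$ is arbitrary, $\lim_{\mathcal U}\nu_n(B(a,\cdot))=1$. This contradicts (W) for $\{\nu_n\}$. ∎

**Lemma 2.6.** *Let $\sigma$ be an orthogonal representation of a nilpotent group $G$, and let $\{\mu_n\}$ satisfy (W). Suppose that $w_n\rightharpoonup z$ and $\mu_n(\rho_n)\to0$, where $\rho_n(s)=\|\sigma(s)w_n-w_n\|$. Then $z$ is fixed by $G$.*

*Proof.* First let $G$ be abelian. Complexify, and put $L_n=(I+\sigma(\mu_n))/2$. Let $\xi$ be orthogonal to the fixed vectors. Its spectral measure $\tau$ on $\widehat G$ has no mass at $1$, and
$$\|(L_n^*)^k\xi\|^2=\int\Big|\frac{1+\mu_n(\chi)}2\Big|^{2k}d\tau\le\int\Big(\frac{1+\operatorname{Re}\mu_n(\chi)}2\Big)^kd\tau.$$
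Fatou's lemma, (W) and dominated convergence give $\lim_k\limsup_n\|(L_n^*)^k\xi\|=0$. For each $k$ we have $L_n^kw_n-w_n\to0$, so $\langle z,\xi\rangle=\lim_n\langle w_n,(L_n^*)^k\xi\rangle$. Hence $\langle z,\xi\rangle=0$, and $z$ is fixed.

In general, let $G_1=G$ and $G_{i+1}=[G,G_i]$. Put $\mu_n^{(1)}=\mu_n$, and let $\mu_n^{(i+1)}$ be the image of $\mu_n\otimes\mu_n^{(i)}$ under the commutator map. That map induces a bihomomorphism
$$G_1/G_2\times G_i/G_{i+1}\longrightarrow G_{i+1}/G_{i+2}$$
whose values generate the target. By Lemma 2.5 and induction, the images of $\mu_n^{(i)}$ satisfy (W) on $G_i/G_{i+1}$. Since $\rho_n([a,b])\le2\rho_n(a)+2\rho_n(b)$, we also have $\mu_n^{(i)}(\rho_n)\to0$.

Suppose that $G_{i+1}$ fixes $z$, which is true for large $i$. The orthogonal projection $P$ onto the $G_{i+1}$-fixed vectors commutes with $\sigma$, and $Pw_n\rightharpoonup z$. The abelian case, applied to $G_i/G_{i+1}$ on the range of $P$, shows that $G_i$ fixes $z$. Descending induction completes the proof. ∎

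A group is *two-step nilpotent* if all its commutators are central.

**Lemma 2.7.** *Let $u_1,\dots,u_l$ generate a two-step nilpotent group $G$. Let $P$ be the monoid they generate, and put $s=u_1\cdots u_l$. For every $g\in G$, both $gs^k$ and $s^kg$ lie in $P$ for all large $k$.*

*Proof.* The set $Z=\{z\in[G,G]:zs^k\in P\text{ for some }k\ge0\}$ is a monoid. We claim that $Z=[G,G]$. Use the convention $ab=ba[a,b]$, and put $w=\prod_{i<j}[u_i,u_j]$. Since $u_1^2\cdots u_l^2=s^2w$, we have $w\in Z$.

For a permutation $\pi$, write $u_{\pi(1)}\cdots u_{\pi(l)}=sz_\pi$. Then $z_\pi\in Z$, and $z_\pi$ is the product of $[u_i,u_j]^{-1}$ over the pairs $i<j$ that occur in reversed order. If $\pi'$ is $\pi$ read backwards, then $z_\pi z_{\pi'}=w^{-1}$. Hence $z_\pi^{-1}=z_{\pi'}w\in Z$. Each $[u_i,u_j]^{\pm1}$ is a quotient of two elements $z_\pi$, belonging to orderings that differ by an adjacent transposition. This proves the claim.

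Modulo $[G,G]$, the element $gs^k$ is a positive word for some $k$. Thus $gs^kz\in P$ for some $z\in[G,G]$. Multiplying by an element $z^{-1}s^{k'}\in P$ gives $gs^{k+k'}\in P$, and larger exponents follow. The proof for $s^kg$ is symmetric. ∎

**Remark 2.8.** If $S$ is a subsemigroup of a group, we may assume, when proving demiclosedness, that $e\in S$ and $T(e)=I$. If $e\notin S$, adjoin it. If $e\in S$, the closed convex set $Fix(T(e))$ contains the range of every $T(\mu)$, and $T(\mu)T(e)=T(\mu)$. So (2.1) gives $w_i-T(e)w_i\to0$, and we replace $C$ by $Fix(T(e))$ and $w_i$ by $T(e)w_i$.

If $S$ is a group, each $T(s)$ is then an isometry of $C$ onto itself. Once a common fixed point is taken as the origin, $\mathcal S$ preserves inner products and extends to an orthogonal representation on the closed span of $C$.

Finally, fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The Hilbert ultrapower $H_{\mathcal U}$ consists of the classes $[u_n]$ of bounded sequences, with inner product $\lim_{\mathcal U}\langle u_n,u_n'\rangle$. It contains $H$, and the orthogonal projection $\Pi:H_{\mathcal U}\to H$ sends $[u_n]$ to the weak $\mathcal U$-limit of $u_n$. We write $C_{\mathcal U}$ for the classes of bounded sequences in $C$, and $S_{\mathcal U}$ for $S^{\mathbb N}$ modulo equality on a set in $\mathcal U$. The formula $T([s_n])[u_n]=[T(s_n)u_n]$ defines a nonexpansive action of $S_{\mathcal U}$ on $C_{\mathcal U}$ that fixes each point of $Fix(\mathcal S)$.

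## 3. Strong Convergence

We begin with an equivalence that needs no assumption on the semigroup.

**Theorem 3.1.** *Let $\mathcal S$ be a representation of a semigroup $S$, and let $\{\mu_n\}$ be means on $X$. The following are equivalent.*

(i) *For all data satisfying (H) and (1.2) and all $x\in H$, the sequences $\{x_n\}$ and $\{y_n\}$ of (1.1) converge strongly to $P_{\mathcal F}(x)$; that is, $\{\mu_n\}$ is admissible for $\mathcal S$.*

(ii) *$\{\mu_n\}$ is demiclosed for $\mathcal S$.*

*Proof.* The first step proves sufficiency, and the other three prove necessity.

**Step 1.** (ii) implies (i).

*Proof of Step 1.* The mapping $T(\mu_{m_n})W_n$ is nonexpansive and fixes each point of $\mathcal F$, so $\mathcal F\subset C_n$. Also $Q_1=H$ and $C_n\cap Q_n\subset Q_{n+1}$. By induction, the iteration is well defined and $\mathcal F\subset Q_n$. The definition of $Q_n$ gives
$$\|x_n-u\|^2\le\|x-u\|^2-\|x-x_n\|^2,\quad\forall u\in Q_n.\tag{3.1}$$
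Let $p=P_{\mathcal F}(x)$. Taking $u=p$ and $u=x_{n+1}$, we see that $\|x-x_n\|$ increases to a limit $\ell\le\|x-p\|$ and that $x_{n+1}-x_n\to0$. Since $x_{n+1}\in C_n$, also $y_n-x_n\to0$.

Choose a subsequence with $\inf_i\alpha_{n_i}>0$ and $x_{n_i}\rightharpoonup z$. Along it, $x_n-T(\mu_{m_n})W_nx_n\to0$. Lemma 2.3 and (ii), applied to $w_i=W_{n_i}x_{n_i}$, give $z\in\mathcal F$. Thus $\|x-p\|\le\|x-z\|\le\ell$, and (3.1) yields $x_n\to p$.

From now on, assume that (i) holds and that (2.1) holds with $z\notin Fix(\mathcal S)$. Take $M=N=1$, $F_1=0$ and $A_1=0$, so that $W_n=P_C$ and $\mathcal F=Fix(\mathcal S)$. Start at $x=z$, and translate so that $x=0$. Put $p=P_{\mathcal F}(0)\ne0$, and choose $B\ge\|p\|$ with $\|w_i\|\le B$ for all $i$.

Since $w_i\rightharpoonup0$, after discarding finitely many terms we find a small $\theta\in(0,1)$ and $r_0<\|p\|$ such that
$$\|(1-\theta)p+\theta w_i\|\le r_0,\quad\forall i.\tag{3.2}$$
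Define
$$h(u)=\langle u,p-u\rangle,\qquad e_i(u)=\langle u,u-w_i\rangle.$$

**Step 2.** Finitely many iterations with $\alpha_n=1/2$ lead to a point of norm $r\in(r_0,\|p\|)$. If the later parameters lie in $[0,1/2]$, then this point and every later iterate $u$ satisfy
$$r\le\|u\|\le B,\quad\|u-p\|\le B,\quad0<h(u)\le B^2,\quad\kappa\le e_i(u)\le2B^2\tag{3.3}$$
for all $i$, where $\kappa=r(r-r_0)$.

*Proof of Step 2.* Consider one iteration from $u$ with mean $\mu$ and parameter $\tau\in[0,1/2]$. Put $g=u-T(\mu)P_Cu$. The next point is the element of least norm in the intersection of
$$Q(u)=\{\zeta:\langle u,\zeta-u\rangle\ge0\}\quad\text{and}\quad C(u)=\{\zeta:\langle g,u-\zeta\rangle\ge\tau\|g\|^2/2\},$$
where $C(u)$ is to be read as $H$ if $\tau=0$. Nonexpansiveness gives
$$\langle g,u-p\rangle\ge\|g\|^2/2.\tag{3.4}$$
Thus $p$ is interior to $C(u)$, and by induction it is interior to every $Q_n$. For a nonzero iterate $u$ this means $h(u)>0$, whence $\|u\|<\|p\|$ and $\|u-p\|<\|p\|$.

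By (i), the iteration with $m_n=n$ and $\alpha_n=1/2$ converges to $p$, so it reaches a norm $r\in(r_0,\|p\|)$. Norms never decrease afterwards. By (3.2),
$$\theta e_i(u)-(1-\theta)h(u)\ge\|u\|(\|u\|-r_0)\ge\kappa,$$
so $e_i(u)\ge\kappa$. The remaining bounds follow from the Cauchy–Schwarz inequality.

**Step 3.** Let $u_0$ be an iterate as in (3.3), and let $\varepsilon>0$. For every large $i$ there is a finite continuation from $u_0$ that uses only the mean $\mu_{k_i}$, has parameters in $[0,1/2]$, ends with the parameter $1/2$, and increases the norm by at most $\varepsilon$.

*Proof of Step 3.* Put $h_*=\kappa h(u_0)/(2B^2)$, and choose $\eta>0$ with
$$\frac\eta4+\frac{B^2\eta}{4h_*}\le\frac\varepsilon2.$$
Let $i$ be so large that $\delta=\|w_i-T(\mu_{k_i})w_i\|$ satisfies $4B\delta+\delta^2\le\eta^2/2$. Fix $0<b\le r/(4B)$.

At the current point $u$, put $g=u-T(\mu_{k_i})P_Cu$, so that $\|g\|\le2B$. Suppose that $\|g\|\ge\eta$. Squaring $\|u-g-w_i\|\le\|u-w_i\|+\delta$ gives
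$$\langle g,u-w_i\rangle\ge\|g\|^2/4.\tag{3.5}$$
Set
$$\lambda=-\frac{\langle g,u\rangle}{\|u\|^2},\qquad g_0=g+\lambda u,\qquad a=1-b\lambda,\qquad\tau=\frac{2b\|g_0\|^2}{\|g\|^2}.$$
Then $g_0\perp u$, $a\in[1/2,3/2]$ and $\tau\in[0,1/2]$. The point $u^+=u-bg_0=au-bg$ satisfies $\langle u,u^+-u\rangle=0$ and $\langle g,u-u^+\rangle=\tau\|g\|^2/2$. Consequently, for all $\zeta\in H$,
$$\langle u^+,\zeta-u^+\rangle=a\langle u,\zeta-u\rangle+b\big(\langle g,u-\zeta\rangle-\tau\|g\|^2/2\big).\tag{3.6}$$
If $\tau>0$, this shows that $u^+=P_{C(u)\cap Q(u)}(0)$. If $\tau=0$, the same holds because $u^+=u$. So $u^+$ is the next iterate for the parameter $\tau$.

Taking $\zeta=p$ and $\zeta=w_i$ in (3.6), and using (3.4) and (3.5), we obtain
$$h(u^+)\ge ah(u)+b\eta^2/4,\qquad e_i(u^+)\le ae_i(u).$$
Therefore
$$\frac{h(u^+)}{e_i(u^+)}\ge\frac{h(u)}{e_i(u)}+\frac{b\eta^2}{12B^2}.\tag{3.7}$$

Repeat this as long as $\|g\|\ge\eta$. Since $h/e_i\le B^2/\kappa$, there are at most $12B^4/(\kappa b\eta^2)$ repetitions. Each increases $\|u\|^2$ by $b^2\|g_0\|^2\le4B^2b^2$. For small $b$, the total increase of the norm is thus at most $\varepsilon/2$.

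We arrive at a point $u$ with $\|g\|<\eta$. By (3.3) and (3.7), $h(u)\ge h_*$. Now take $\tau=1/2$. By (3.4), the point
$$u+\frac{B\eta}{4h_*}(p-u)-\frac g4$$
belongs to $C(u)\cap Q(u)$, and its norm is at most $\|u\|+\varepsilon/2$. The next iterate obeys the same bound.

**Step 4.** (i) implies (ii).

*Proof of Step 4.* Apply Step 3 infinitely often, with indices $i$ tending to infinity and tolerances whose sum is less than $\|p\|-r$. The resulting iteration satisfies (1.2), but $\sup_n\|x_n\|<\|p\|$. This contradicts (i). ∎

We can now prove the main result.

**Theorem 3.2.** *Let $S$ be a subsemigroup of a group $G$ that generates $G$ as a group. Assume that either*

(a) *$S=G$ and $G$ is nilpotent, or*

(b) *$S$ is a finitely generated semigroup and $G$ is two-step nilpotent.*

*A sequence $\{\mu_n\}$ of probability measures on $S$ is admissible for every representation of $S$ if and only if it satisfies (W).*

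*Proof.* If (W) fails, then $\mu_{k_i}(\chi)\to1$ for some character $\chi\ne1$ and some $k_i\to\infty$. Let $H=C=\mathbb C$ and $T(s)u=\chi(s)u$. Then $Fix(\mathcal S)=\{0\}$, while $w_i=1$ satisfies (2.1). By Theorem 3.1, $\{\mu_n\}$ is not admissible.

Assume (W). This condition survives reindexing. By Theorem 3.1, it therefore suffices to show that $w_n\rightharpoonup z$ and $w_n-T(\mu_n)w_n\to0$ imply $z\in Fix(\mathcal S)$. In case (a), this follows from Remark 2.8 and Lemmas 2.4 and 2.6.

Consider case (b), with $e\in S$ and $T(e)=I$. Put
$$\omega=[w_n]\in C_{\mathcal U},\qquad\Gamma=\{\gamma\in S_{\mathcal U}:T(\gamma)\omega=\omega\}.$$
Then $\Pi\omega=z$, and $\Gamma$ is a submonoid of the two-step nilpotent group $G_{\mathcal U}$. For sets $D_n\subset S$, Lemma 2.4 and the bound $\inf_{D_n}\rho_n\le\mu_n(\rho_n)/\mu_n(D_n)$ show that
$$\lim_{\mathcal U}\mu_n(D_n)>0\ \Longrightarrow\ \text{some }[s_n]\in\Gamma\text{ has }\{n:s_n\in D_n\}\in\mathcal U.\tag{3.8}$$

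**Step 1.** There is a group $\Lambda$ with $G\cup\Gamma\subset\Lambda\subset G_{\mathcal U}$ such that, with $\Lambda^+=\Lambda\cap S_{\mathcal U}$,
$$\text{for every finite }A\subset\Lambda\text{ there is }\gamma\in\Gamma\text{ with }A\gamma A\subset\Lambda^+.\tag{3.9}$$

*Proof of Step 1.* Let $E$ be a finite generating set of $S$. Put
$$E_0=\{t\in E:\lim_{\mathcal U}\mu_n(StS)>0\},$$
and let $G_0$ be the group generated by $E_0$. Every element of $S\setminus G_0$ lies in $StS$ for some $t\in E\setminus E_0$, so $\lim_{\mathcal U}\mu_n(G_0)=1$. By (W), no nontrivial character is trivial on $G_0$. Thus $G=G_0[G,G]$. As commutators are central, $[G,G]=[G_0,G_0]$, and hence $G_0=G$.

By (3.8), for each $t\in E_0$ there are $a_t,b_t\in S_{\mathcal U}$ with $a_ttb_t\in\Gamma$. Let $\Lambda$ be generated by $\Gamma$ and all these $a_t,t,b_t$. A finite set $A\subset\Lambda$ lies in the group generated by the $a_t,t,b_t$ and finitely many elements of $\Gamma$. These generators belong to $\Lambda^+$ and can be listed so that their product $s$ is in $\Gamma$. Lemma 2.7 gives $As^k\cup s^kA\subset\Lambda^+$ for large $k$. Take $\gamma=s^{2k}$.

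**Step 2.** There are points $\omega_g\in C_{\mathcal U}$, $g\in\Lambda$, such that
$$\omega_e=\omega,\qquad T(t)\omega_g=\omega_{tg}\ \ (t\in\Lambda^+),\qquad\omega_{g\gamma}=\omega_g\ \ (\gamma\in\Gamma).\tag{3.10}$$
Moreover, for $r,g,h\in\Lambda$ and $q\in Fix(\mathcal S)$,
$$\|\omega_g-q\|=\|\omega-q\|,\qquad\|\omega_{rg}-\omega_{rh}\|=\|\omega_g-\omega_h\|.\tag{3.11}$$

*Proof of Step 2.* Choose $\gamma\in\Gamma$ with $g\gamma\in\Lambda^+$, and set $\omega_g=T(g\gamma)\omega$. The identity $\gamma\gamma'\gamma'\gamma=\gamma'\gamma\gamma\gamma'$, valid in two-step nilpotent groups, shows that the choice of $\gamma$ is immaterial. Now (3.10) follows.

Suppose that $f:\Lambda\to\mathbb R$ satisfies $f(tg)\le f(g)$ for $t\in\Lambda^+$ and $f(g\gamma)=f(g)$ for $\gamma\in\Gamma$. Given $g$ and $g'$, choose $\gamma$ with $g'\gamma g^{-1}\in\Lambda^+$. Then $f(g')=f(g'\gamma)\le f(g)$, so $f$ is constant. This proves the first equality in (3.11). It also shows that
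$$f_h(g):=\|\omega_{gh}-\omega_g\|$$
is independent of $g$ when $h$ is central in $\Lambda$.

Now let $h,g,g'\in\Lambda$ be arbitrary. By (3.9), choose $\gamma\in\Gamma$ such that $g'\gamma g^{-1}$ and $g'\gamma g'^{-1}$ lie in $\Lambda^+$. The element $c=h^{-1}\gamma h\gamma^{-1}$ is central, and $\gamma^kh=hc^k\gamma^k$. With $\xi_k=\omega_{g'hc^k}$ we get
$$f_h(g'\gamma^k)=\|\xi_k-\omega_{g'}\|,\quad k\in\mathbb Z.\tag{3.12}$$
This sequence is nonincreasing, because $g'\gamma^{k+1}=(g'\gamma g'^{-1})g'\gamma^k$.

By the cases already proved, $\|\xi_k-q\|$ is constant and $\|\xi_k-\xi_l\|$ depends only on $k-l$. Hence $\xi_k-q=V^k(\xi_0-q)$ for an orthogonal operator $V$ on the closed span of these vectors. By the mean ergodic theorem for $V$ and $V^{-1}$, the forward and backward Cesàro means of $\{\xi_k\}$ have the same limit. The same is then true of
$$\|\xi_k-\omega_{g'}\|^2=2\|\omega-q\|^2-2\langle\xi_k-q,\omega_{g'}-q\rangle.$$
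A monotone two-sided sequence with this property is constant. By (3.12),
$$f_h(g')=f_h(g'\gamma)\le f_h(g).$$
So every $f_h$ is constant, which is the second equality in (3.11).

**Step 3.** The origin can be moved to a point of $Fix(\mathcal S)$ so that the points $z_g=\Pi\omega_g\in C$ satisfy
$$\|T(s)z_g-z_{sg}\|^2\le\|z_{sg}\|^2-\|z_g\|^2,\quad s\in S,\ g\in G,\tag{3.13}$$
and so that, for each $\varepsilon>0$, there are finitely many $g_i\in G$ and convex weights $\beta_i$ with
$$\Big\|\sum_i\beta_iz_{rg_i}\Big\|\le\varepsilon,\quad\forall r\in G.\tag{3.14}$$

*Proof of Step 3.* Fix $q\in Fix(\mathcal S)$, and let $D=\overline{co}\{\omega_g:g\in G\}$. By (3.11), for $r\in G$ the map $\omega_g\mapsto\omega_{rg}$ extends to an affine isometry $\pi(r)$ of $D$ onto itself that preserves the distance to $q$. The point $\bar\omega\in D$ nearest to $q$ is therefore fixed by every $\pi(r)$. Put $p=\Pi\bar\omega\in C$.

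For $s\in S$, the function
$$u\longmapsto\|T(s)p-\pi(s)u\|^2-\|p-u\|^2$$
is continuous and affine on $D$, since $\|\pi(s)u-q\|=\|u-q\|$. It is nonpositive at each $\omega_g$, and hence at $\bar\omega$. Thus $\|T(s)p-\bar\omega\|\le\|p-\bar\omega\|$. As $p$ is the unique point of $H$ nearest to $\bar\omega$, we get $T(s)p=p$.

Take $p$ as the origin. Then all $\omega_g$ have the same norm, and (3.13) follows from $\|T(s)z_g-\omega_{sg}\|\le\|z_g-\omega_g\|$ by Pythagoras' theorem. For (3.14), choose $\sum_i\beta_i\omega_{g_i}$ within $\varepsilon$ of $\bar\omega$, and apply $\pi(r)$ and then $\Pi$.

Put $R=\sup_{s\in S}\|z_s\|\le\|\omega\|$. Since $z=z_e$, it remains to prove that $R=0$. Fix $\delta>0$, choose $t\in S$ with $\|z_t\|^2\ge R^2-\delta^2$, and put $y=z_t$. By (3.13), $\|z_{st}\|\ge\|y\|$ for $s\in S$, and
$$\|T(s)y-z_{st}\|\le\delta,\qquad0\le\|y\|^2-\|T(s)y\|^2\le2R\delta.\tag{3.15}$$

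**Step 4.** There are an orthogonal representation $\sigma$ of $G$ on a Hilbert space $L$ and a vector $\xi\in L$ such that
$$\langle T(a)y,T(b)y\rangle\le\langle\sigma(a)\xi,\sigma(b)\xi\rangle+2R\delta,\quad a,b\in S,\tag{3.16}$$
and the projection $\xi^0$ of $\xi$ onto the fixed vectors has norm at most $\delta$.

*Proof of Step 4.* We take limits of inner products along an orbit, a device from nonlinear ergodic theory (cf. [6]). Preorder $G$ by $r\preceq r'$ if $r'\in Sr$. By Lemma 2.7, every finite subset of $G$ has a left translate in $S$, so this preorder is directed.

For $a,b\in G$, the nets $\|T(ra)y\|$ and $\|T(ra)y-T(rb)y\|$ are eventually defined and nonincreasing in $r$. Hence
$$K(a,b)=\lim_r\langle T(ra)y,T(rb)y\rangle$$
exists. This kernel is positive semidefinite. It is left invariant, because right translations are automorphisms of the preorder. Therefore $K(a,b)=\langle\sigma(a)\xi,\sigma(b)\xi\rangle$ for some orthogonal representation $\sigma$ and some vector $\xi$.

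For $a,b\in S$, nonexpansiveness and (3.15) give
$$\|T(a)y-T(b)y\|\ge\|\sigma(a)\xi-\sigma(b)\xi\|,\qquad\|T(a)y\|^2\le\|\xi\|^2+2R\delta.$$
Polarization yields (3.16). Finally, with $g_i$ and $\beta_i$ as in (3.14), we obtain from (3.15)
$$\|\xi^0\|\le\Big\|\sum_i\beta_i\sigma(g_it^{-1})\xi\Big\|=\lim_r\Big\|\sum_i\beta_iT(rg_it^{-1})y\Big\|\le\delta+\varepsilon.$$
Let $\varepsilon\to0$.

**Step 5.** $R=0$.

*Proof of Step 5.* Extend $\sigma$ coordinatewise to an action of $G_{\mathcal U}$ on $L_{\mathcal U}$, and put $\eta=\sigma(t^{-1})\xi$. Let $\bar\eta=[\eta_n]$ be the element of least norm in $\overline{co}\,\sigma(\Gamma)\eta$. By uniqueness, $\Gamma$ fixes $\bar\eta$. Applying (3.8) to the sets $\{s\in S:\|\sigma(s)\eta_n-\eta_n\|\ge\varepsilon\}$, we find
$$\lim_{\mathcal U}\int\|\sigma(s)\eta_n-\eta_n\|\,d\mu_n(s)=0.$$
The bounded sequence $\{\eta_n\}$ spans a separable space. So there is a subsequence along which these integrals tend to zero and $\eta_n\rightharpoonup\Pi\bar\eta$. By Lemma 2.6, $G$ fixes $\Pi\bar\eta$. Since $\langle\bar\eta,\cdot\rangle$ is constant on $\sigma(\Gamma)\eta$,
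$$\|\bar\eta\|^2=\langle\bar\eta,\eta\rangle=\langle\Pi\bar\eta,\xi^0\rangle\le\delta\|\bar\eta\|.$$
Thus there are finitely many $\gamma_i\in\Gamma$ and convex weights $\beta_i$ with $\|\sum_i\beta_i\sigma(\gamma_i)\eta\|\le2\delta$.

By (3.9), choose $\gamma\in\Gamma$ such that all $s_i=t\gamma\gamma_it^{-1}$ lie in $\Lambda^+$. Inequality (3.16) and the second part of (3.15) extend to $S_{\mathcal U}$ by taking limits. Since $\sigma(s_i)\xi=\sigma(t\gamma)\sigma(\gamma_i)\eta$, the vector $y'=\sum_i\beta_iT(s_i)y$ satisfies
$$\|y'\|^2\le4\delta^2+2R\delta.$$
By (3.10), each $T(s_i)$ fixes $\omega_t$, so $\|T(s_i)y-\omega_t\|^2\le\|y-\omega_t\|^2$. Expand, average over $i$, and use $\langle y,\omega_t\rangle=\|y\|^2$. This gives
$$R^2-\delta^2\le\|y\|^2\le R\delta+\langle y',\omega_t\rangle\le R\delta+\|\omega\|\sqrt{4\delta^2+2R\delta}.$$
Letting $\delta\to0$, we get $R=0$. Hence $z=0\in Fix(\mathcal S)$. ∎

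The next theorem applies to arbitrary semigroups. Its case (a) contains [15, Theorem 3.1]. In case (b), the norms need only stay away from their largest possible value.

**Theorem 3.3.** *Let $E$ generate the semigroup $S$, and let $\{\mu_n\}$ be means on $X$. Assume that either*

(a) *$\|l_t^*\mu_n-\mu_n\|\to0$ for each $t\in E$, or*

(b) *$X$ is a sublattice of $l^\infty(S)$ and $\limsup_n\|l_t^*\mu_n-\mu_n\|<2$ for each $t\in E$.*

*Then $\{\mu_n\}$ is admissible for every representation whose coefficient functions lie in $X$.*

*Proof.* Both conditions survive reindexing. Let $w_n\rightharpoonup z$ and $w_n-T(\mu_n)w_n\to0$, and take $\rho_n$ and $f_n$ from Lemma 2.4. By Theorem 3.1 and Lemma 2.2(i), it suffices to show that $\rho_n(t)\to0$ for each $t\in E$.

Suppose that $\rho_n(t)\ge\varepsilon>0$ along a subsequence. Since $\rho_n(t)\le\rho_n(s)+\rho_n(ts)$, the uniformly bounded nonnegative functions $g_n=2f_n/\varepsilon^2$ satisfy
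$$g_n+l_tg_n\ge1,\qquad\mu_n(g_n)\to0$$
along this subsequence. In case (a) we reach the contradiction
$$1\le2\mu_n(g_n)+\|g_n\|\,\|l_t^*\mu_n-\mu_n\|\to0.$$
In case (b), the function $h_n=\min\{g_n,1\}\in X$ also satisfies $h_n+l_th_n\ge1$. Hence
$$\|l_t^*\mu_n-\mu_n\|\ge(l_t^*\mu_n-\mu_n)(2h_n-1)\ge2-4\mu_n(h_n)\to2,$$
which is again a contradiction. ∎

For a general group, the exact condition involves the convolution powers $\mu_n^{*j}$.

**Theorem 3.4.** *A sequence $\{\mu_n\}$ of probability measures on a group $G$ is admissible for every representation of $G$ if and only if*
$$\lim_{k\to\infty}\limsup_{n\to\infty}\Big|\frac1k\sum_{j=1}^k\mu_n^{*j}(\varphi)\Big|=0\tag{3.17}$$
*for every $\varphi(s)=\langle\sigma(s)\xi,\xi\rangle$, where $\sigma$ is an orthogonal representation without nonzero fixed vectors.*

*Proof.* Note that $\mu_n^{*j}(\varphi)=\langle\sigma(\mu_n)^j\xi,\xi\rangle$. If (3.17) fails, there are $k_i,n_i\to\infty$ such that
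$$w_i=\frac1{k_i}\sum_{j=1}^{k_i}\sigma(\mu_{n_i})^j\xi$$
converges weakly to a nonzero vector. Since $\|w_i-\sigma(\mu_{n_i})w_i\|\le2\|\xi\|/k_i$, demiclosedness fails for $\sigma$.

Conversely, assume (3.17), which survives reindexing. By Remark 2.8, and after projecting onto the orthogonal complement of the fixed vectors, it suffices to prove demiclosedness for $\sigma$ as in the statement. Let $w_n\rightharpoonup z$ and $w_n-\sigma(\mu_n)w_n\to0$. The linear contraction $V[u_n]=[\sigma(\mu_n)u_n]$ of the ultrapower fixes $\omega=[w_n]$. By the mean ergodic theorem, its Cesàro means converge strongly to the orthogonal projection $P$ onto its fixed space. Condition (3.17) with $\xi=z$ gives $\langle Pz,z\rangle=0$. Therefore
$$\|z\|^2=\langle\omega,z\rangle=\langle\omega,Pz\rangle=0.$$
Both implications now follow from Theorem 3.1. ∎

## 4. Weak Convergence

The same conditions apply to the iteration without the projection step. By Theorem 3.3, the following result contains [15, Theorem 4.1].

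**Theorem 4.1.** *Assume (H). Let $\alpha_n\in[a,b]\subset(0,1)$, $m_n\to\infty$, $x_1\in H$ and*
$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nT(\mu_{m_n})W_nx_n.$$
*If $\{\mu_n\}$ is admissible for $\mathcal S$, then $\{x_n\}$ converges weakly to $\lim_nP_{\mathcal F}(x_n)$. For semigroups and probability measures as in Theorem 3.2, this conclusion holds for all representations and all such data if and only if (W) holds.*

*Proof.* For $p\in\mathcal F$,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-a(1-b)\|x_n-T(\mu_{m_n})W_nx_n\|^2.$$
So $\|x_n-p\|$ is nonincreasing, and the last norm tends to zero. By Lemma 2.3 and Theorem 3.1, every weak subsequential limit lies in $\mathcal F$. Lemma 2.2(ii) gives the first assertion, and Theorem 3.2 then gives the sufficiency of (W).

If (W) fails, choose $\chi\ne1$ and $m_n\to\infty$ with $\sum_n|1-\mu_{m_n}(\chi)|<1$. Take $T(s)u=\chi(s)u$ on $\mathbb C$, with $F_j=0$, $A_k=0$ and $x_1=1$. Then $\mathcal F=\{0\}$, but
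$$x_n\to\prod_{k\ge1}\big(1-\alpha_k(1-\mu_{m_k}(\chi))\big)\ne0.\qquad∎$$

## 5. Applications

The first application covers every finitely generated group. This includes the nonabelian free groups, for which $l^\infty(S)$ carries no left regular sequence of means.

**Corollary 5.1.** *Let $S$ be a left cancellative monoid generated by a finite set $E$ that contains the identity. Assume (H) and (1.2), and take*
$$T(\mu_n)=\frac1{|E^n|}\sum_{s\in E^n}T(s).$$
*Then the sequences in (1.1) converge strongly to $P_{\mathcal F}(x)$.*

*Proof.* For $t\in E$ we have $tE^{n-1}\subset E^n\cap tE^n$ and $|E^n|\le|E|\,|E^{n-1}|$. Hence $\|l_t^*\mu_n-\mu_n\|\le2-2/|E|$, and Theorem 3.3(b) applies. ∎

For mappings satisfying the Heisenberg relations, two points of the orbit suffice at each step.

**Corollary 5.2.** *Let $T_1,T_2,T_3:C\to C$ be nonexpansive, with $T_1T_2=T_2T_1T_3$ and with $T_3$ commuting with $T_1$ and $T_2$. Assume (H) for the monoid they generate, and assume (1.2). For arbitrary integers $j_n,l_n\ge0$, take*
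$$T(\mu_n)=\tfrac12\big(T_1+T_2T_1^{j_n}T_3^{l_n}\big).$$
*Then the sequences in (1.1) converge strongly to $P_{\mathcal F}(x)$.*

*Proof.* Let $S$ be the monoid of upper unitriangular $3\times3$ matrices with nonnegative integer entries. It is generated by $a=I+E_{12}$, $b=I+E_{23}$ and the central element $c=I+E_{13}$, and $ab=bac$. Each element has a unique form $b^ia^jc^l$, and the given relations show that $b^ia^jc^l\mapsto T_2^iT_1^jT_3^l$ is a representation.

The group generated by $S$ is two-step nilpotent, and each of its characters has $\chi(c)=1$. Thus
$$\mu_n(\chi)=\tfrac12\big(\chi(a)+\chi(b)\chi(a)^{j_n}\big).$$
If this tends to $1$ along a subsequence, then $\chi(a)=1$, and so $\chi(b)=1$. Hence (W) holds, and Theorem 3.2(b) applies. ∎

**Remark 5.3.** For left regular means, approximate fixed points of $T(\mu_n)$ are approximate fixed points of each $T(t)$, and the proof in [15] rests on this. Under (W) that implication can fail. On complex $l^2$ with its standard basis $\{e_n\}$, let $T_1e_n=\exp(i\pi/n)e_n$, $T_2=-I$, $T_3=I$ and $j_n=n$. Then $e_n-T(\mu_n)e_n\to0$, while $\|e_n-T_2e_n\|=2$.

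**Remark 5.4.** Nilpotency cannot be replaced by solvability in Theorem 3.2. In fact, for a finite group $G$, condition (W) guarantees admissibility for all representations if and only if $G$ is nilpotent.

Indeed, a finite group that is not nilpotent has a maximal subgroup $G_0$ that is not normal. Let every $\mu_n$ be uniform on $G_0$. A nontrivial character cannot be trivial on $G_0$, since its kernel would then equal $G_0$. So $\mu_n(\chi)=0$ for all $\chi\ne1$, and (W) holds. However, in $l^2(G/G_0)$ the indicator of the coset $G_0$ is fixed by every $T(\mu_n)$ and not by $G$. Hence $\{\mu_n\}$ is not demiclosed for this representation.
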